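# Identifiability of Sample Reweighting via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample reweighting is a common way to keep a model from using spurious features. For the bilevel method MAPLE, Zhou et al. (2022) support it with an identifiability theorem: if the data have a strictly positive density, some weighting makes linear least squares return the optimal debiased predictor. Their proof solves the normal equations and evaluates the weighted moment matrices block by block. We replace that calculation with one application of Jensen's inequality. The new proof computes no moment matrix and applies to any convex loss. It covers every distribution for which the original weight works, and also uncentered Euclidean spurious features, for which that weight can fail. For arbitrary feature domains the statement needs a qualification, and we give a counterexample and an exact criterion.

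## 1. Introduction

A predictor trained by empirical risk minimization may rely on features whose relation to the label changes at test time. A bird classifier, for example, may learn to look at the background. One family of remedies changes the training objective (Arjovsky et al., 2019; Sagawa et al., 2020). Another keeps the objective and changes the weights of the samples (Shimodaira, 2000; Shen et al., 2020).

MAPLE (Zhou et al., 2022) combines the two. Its inner problem minimizes a weighted loss, and its outer problem selects the weights using an out-of-distribution (OOD) risk. This can succeed only if some weighting produces the desired predictor. The existence of such a weighting is the content of their main population result, Theorem 4.5.

The only earlier proof we know is in their Appendix F. It chooses a weight under which the spurious features are independent of the other variables, and then computes the weighted least squares solution. This takes a closed formula for the solution, a change of coordinates in that formula, the weighted marginals, two diagonal moment blocks, a cross-covariance, two feature–label moments, and a block inversion.

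Our key observation is that the solution need not be computed. If the spurious features are reweighted into independent *mean-zero* noise, a predictor that uses them is a randomized version of one that does not. Under a convex loss, randomizing a prediction never helps.

This paper makes three contributions:

- We prove the identifiability theorem by a chain of two inequalities: Jensen's inequality and the definition of the debiased predictor. Appendix A is the entire proof.
- The same proof removes a centering condition used tacitly in the original argument, whenever the spurious features range over $\mathbb R^{d_s}$. It also extends from least squares to convex losses.
- We show that the statement is false if the feature domains are completely unrestricted, and determine exactly when a suitable strictly positive weight exists. The short proof does not depend on this part.

## 2. Related Work

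**Reweighting.** Density ratios are the standard way to turn one distribution into another (Shimodaira, 2000). Ivanova and Ablin (2023) note that they solve a population bilevel reweighting problem. Shen et al. (2020) use them to decorrelate features. Xu et al. (2022) study weights that depend only on the covariates and make them independent with mean zero, and show that least squares then drops the variables outside a minimal stable set. Our weight is that of Zhou et al. (2022), except that we allow a different target law for the spurious features so that it can have mean zero, as in Xu et al. The simplification lies in showing that this weight works.

**Data Balancing.** Makar et al. (2022) reweight so that the label is independent of an auxiliary attribute. Schrouff et al. (2024) study when such balancing gives an invariant and optimal predictor. The weights considered here may depend on the whole sample.

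**Convexity.** That randomization cannot help under a convex loss is a classical principle of decision theory (Hodges and Lehmann, 1950). Our proof is an application of it. The criterion in Section 4.3 is an instance of the one-period fundamental theorem of asset pricing (Dalang et al., 1990), whose standard separation proof (Föllmer and Schied, 2016, Chapter 1) we reproduce.

## 3. Preliminaries

**Notations.** A sample consists of core features $z_c\in\mathcal Z_c\subseteq\mathbb R^{d_c}$, spurious features $z_s\in\mathcal Z_s\subseteq\mathbb R^{d_s}$, and a label $y\in\mathcal Y\subseteq\mathbb R$, all with finite second moments. Their joint density $p$ is taken with respect to a product of $\sigma$-finite measures on the three domains, such as Lebesgue or counting measures. We also write $p$ for its marginals and conditionals, and $\mathbb E$ for expectation under $p$. Functions that agree almost surely are identified.

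The learner observes $x=S[z_c;z_s]\in\mathbb R^d$, where $d=d_c+d_s$ and $S$ has inverse $T$. Every $\theta\in\mathbb R^d$ can be written as $\theta=T^\top[a;b]$, and then

$$
x^\top\theta=z_c^\top a+z_s^\top b. \tag{1}
$$

## 4. Reweighting Spurious Features into Noise

We first explain the idea on an example, then state the theorem, and finally examine its scope.

### 4.1. An Illustrative Example

Let $y,z_s\in\{-1,1\}$, and suppose that $z_s=y$ with conditional probability $0.9$ given $(z_c,y)$. Give weight $5/9$ to the samples with $z_s=y$ and weight $5$ to the others. The law of $(z_c,y)$ is unchanged, and $z_s$ becomes an independent fair sign.

Put $e=y-z_c^\top a$. Averaging the squared error of the predictor (1) over this sign gives

$$
\tfrac12(e-b)^2+\tfrac12(e+b)^2\ge e^2 .
$$

So $b=0$ is optimal, and what remains is the original regression on the core features. The general proof is the same, with an integral in place of the two-point average.

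### 4.2. Theoretical Analysis on Linear Case

The definitions and assumptions below are those of Zhou et al. (2022), with their numbering.

**Definition 4.1.** Let $\mathcal W$ be the set of measurable functions $w(x,y)\ge0$ with $\mathbb E[w]=1$, and let

$$
\mathcal L(\theta;w)=\mathbb E\big[w(x,y)(y-x^\top\theta)^2\big].
$$

Given an OOD risk $\mathcal R$, population MAPLE is the problem

$$
\min_{w\in\mathcal W}\ \mathcal R(\theta^*(w)),\qquad \theta^*(w)=\arg\min_\theta\mathcal L(\theta;w). \tag{2}
$$

We keep the standing assumption of Zhou et al. that the inner minimizer is unique.

**Definition 4.2.** The optimal debiased predictor is $\bar\theta=T^\top[\bar\theta_c;0]$, where $\bar\theta_c=\arg\min_a\mathbb E(y-z_c^\top a)^2$. We denote its residual by $r=y-z_c^\top\bar\theta_c$.

**Assumption 4.3 (Strictly positive density).** $p>0$ on $\mathcal Z_c\times\mathcal Z_s\times\mathcal Y$.

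**Assumption 4.4.** $\mathcal R(\bar\theta)<\mathcal R(\theta)$ for every $\theta\ne\bar\theta$.

The linear model of Zhou et al. takes $z_s\in\mathbb R^{d_s}$, while their positivity assumption leaves the set $\mathcal Z_s$ unspecified. Setting (a) below is their theorem on the full Euclidean domain. Settings (b) and (c) allow any domain.

**Theorem 4.5 (Identifiability on population level).** *Let Assumption 4.3 hold in any one of the following settings:*

- *(a) $\mathcal Z_s=\mathbb R^{d_s}$, with Lebesgue measure;*
- *(b) the spurious features are centered: $\mathbb E[z_s]=0$;*
- *(c) a constant offset does not improve the core fit: $\mathbb E(y-z_c^\top a-t)^2\ge\mathbb E[r^2]$ for all $a\in\mathbb R^{d_c}$ and $t\in\mathbb R$.*

*Then some strictly positive $w\in\mathcal W$ satisfies $\theta^*(w)=\bar\theta$. If Assumption 4.4 also holds, the minimum in (2) is attained and every optimal weight yields $\bar\theta$.*

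The domains $\mathcal Z_c$ and $\mathcal Y$ are arbitrary in all three settings, so discrete labels are included. Setting (c) holds, for instance, whenever the core features contain an intercept. The proof in Appendix A treats the three settings at once.

### 4.3. Further Analysis

**[Other losses].** The proof uses only the nonnegativity and convexity of the squared loss. It applies unchanged to any nonnegative loss that is convex in the prediction, such as the logistic loss, when Definitions 4.1 and 4.2 and setting (c) are read with that loss.

**[Every case of the original proof is covered].** Zhou et al. use the weight

$$
w_0=\frac{p(z_c,y)\,p(z_s)}{p(z_c,z_s,y)}.
$$

At $\bar\theta$, the gradient of $\mathcal L(\cdot\,;w_0)$ with respect to $b$ is $-2\,\mathbb E[r]\,\mathbb E[z_s]$. Hence $w_0$ can work only if $\mathbb E[z_s]=0$ or $\mathbb E[r]=0$. The first condition is (b). The second is equivalent to (c): Definition 4.2 gives $\mathbb E[rz_c]=0$, so $(\bar\theta_c,0)$ is a stationary point of the convex function $(a,t)\mapsto\mathbb E(y-z_c^\top a-t)^2$ exactly when $\mathbb E[r]=0$.

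The original calculation uses centering without stating it. For example, it sets $\mathbb E[w_0z_sy]$ to zero, whereas this moment equals $\mathbb E[z_s]\,\mathbb E[y]$.

Setting (a) goes beyond what $w_0$ can do. Take $S=I$ and independent variables $z_c\sim N(0,1)$ and $z_s,y\sim N(1,1)$. Then $\bar\theta=0$, but $w_0\equiv1$ and $\theta^*(w_0)=(0,\tfrac12)$. The weight of Appendix A is $e^{1/2-z_s}$, and it returns $\bar\theta$.

**[Unrestricted domains].** Assumption 4.3 alone is not sufficient on arbitrary domains. Take $S=I$ and independent variables, with $z_c$ uniform on $(-1,1)$ and $z_s,y$ uniform on $(1,2)$. The density is positive on the product of these intervals, and $\bar\theta=0$. Every sample satisfies

$$
(y-z_s)^2<1<y^2 .
$$

Thus $\theta=(0,1)$ has strictly smaller loss than $\bar\theta$ under every $w\in\mathcal W$.

In this example one change of the parameter helps all samples at once. The next result shows that this is the only kind of obstruction. Call $w\in\mathcal W$ *regular* if $w>0$ and $\mathcal L(\theta;w)<\infty$ for all $\theta$. The weight of Appendix A is regular.

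**Proposition 4.6 (Arbitrary domains).** *A regular weight with $\theta^*(w)=\bar\theta$ exists if and only if, for every $v\in\mathbb R^d$,*

$$
r\,x^\top v\ge0\ \text{ a.s.}\quad\Longrightarrow\quad r\,x^\top v=0\ \text{ a.s.} \tag{3}
$$

*The weight can then be chosen bounded. Under Assumption 4.3, condition (3) holds whenever $\operatorname{Cov}(z_s)$ is nonsingular and, on a set of $z_c$ of positive probability, both $\mathbb P(r>0\mid z_c)$ and $\mathbb P(r<0\mid z_c)$ are positive.*

For labels in $\{0,1\}$, the last condition asks only that the debiased prediction lie in $(0,1)$ with positive probability.

## 5. Conclusion

Once the spurious features have been reweighted into noise, the identifiability theorem for MAPLE follows from Jensen's inequality. The argument needs no formula for the weighted solution, extends to convex losses, and shows where centering matters. Like the original theorem, it concerns the existence of population weights and does not address the cost of finding them.

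---

# Supplementary Materials

There are two independent parts:

1. Appendix A proves the identifiability theorem.
2. Appendix B proves the criterion for arbitrary domains.

## A. Proof of Theorem 4.5

Let $q$ be the standard Gaussian density in setting (a), and the marginal density of $z_s$ otherwise. Let $\xi\sim q$ be independent of the data, with mean $\mu$. By Assumption 4.3,

$$
w=\frac{q(z_s)}{p(z_s\mid z_c,y)}
$$

is well defined and positive. It is a function of $(x,y)$ because $[z_c;z_s]=Tx$. The product $wp=p(z_c,y)\,q(z_s)$ is the density of $(z_c,\xi,y)$. Hence $w\in\mathcal W$, and for every $\theta=T^\top[a;b]$,

$$
\mathcal L(\theta;w)=\mathbb E\big(y-z_c^\top a-\xi^\top b\big)^2\ \ge\ \mathbb E\big(y-z_c^\top a-\mu^\top b\big)^2\ \ge\ \mathbb E\big(y-z_c^\top\bar\theta_c\big)^2 .
$$

The first inequality is Jensen's inequality in $\xi$. The second is the definition of $\bar\theta_c$ in settings (a) and (b), where $\mu=0$, and is the hypothesis in setting (c). Both are equalities at $(a,b)=(\bar\theta_c,0)$, so $\theta^*(w)=\bar\theta$.

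Under Assumption 4.4, every $w'\in\mathcal W$ has $\mathcal R(\theta^*(w'))\ge\mathcal R(\bar\theta)$, with equality exactly when $\theta^*(w')=\bar\theta$. The weight $w$ attains equality, which proves the second claim. $\square$

## B. Proof of Proposition 4.6

Put $g=rx$, which is integrable. For a regular $w$, the function $\mathcal L(\cdot\,;w)$ is a convex quadratic with gradient $-2\,\mathbb E[wg]$ at $\bar\theta$. So $\theta^*(w)=\bar\theta$ if and only if $\mathbb E[wg]=0$.

**Necessity.** Suppose $\mathbb E[wg]=0$ with $w>0$. If $v^\top g\ge0$ almost surely, then $w\,v^\top g$ is nonnegative with mean zero. Hence $v^\top g=0$ almost surely.

**Sufficiency.** Assume (3), and consider the nonempty convex set

$$
K=\{\mathbb E[ug]:\ u(x,y)\text{ is measurable, bounded and strictly positive}\}\subseteq\mathbb R^d .
$$

Suppose $0\notin K$. Separating $0$ from $K$ inside the finite-dimensional space $\operatorname{span}K$ gives a nonzero $v\in\operatorname{span}K$ with $v^\top k\ge0$ for all $k\in K$. Take $u=\mathbf 1\{v^\top g<0\}+\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\mathbb E[\min(v^\top g,0)]\ge0$, so $v^\top g\ge0$ almost surely. By (3), $v^\top g=0$ almost surely. Then $v$ is orthogonal to $K$ and lies in its span, contradicting $v\ne0$.

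Therefore $\mathbb E[ug]=0$ for some bounded $u>0$, and $w=u/\mathbb E[u]$ is the required weight.

**The sufficient condition for (3).** Let $v=T^\top[a;b]$ satisfy $r\,(z_c^\top a+z_s^\top b)\ge0$ almost surely. By Assumption 4.3, this inequality holds almost everywhere for the product reference measure. By Fubini's theorem, we can fix a value of $z_c$ at which it holds for almost every $(z_s,y)$, and at which $r$ takes each sign on a set of labels of positive measure.

Since $r$ does not depend on $z_s$, it follows that $z_c^\top a+z_s^\top b=0$ for almost every $z_s$. Thus $z_s^\top b$ is almost surely constant, and the nonsingularity of $\operatorname{Cov}(z_s)$ gives $b=0$. Finally, $r\,x^\top v=r\,z_c^\top a$ is nonnegative and has mean zero, because $\mathbb E[rz_c]=0$. It therefore vanishes almost surely. $\square$
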